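# Range Limits for GPS-Denied Navigation using Models Learned from Return Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched systems methods lengthen GPS-denied dwell-times by learning the drift while GPS is available. This paper asks how far an agent can safely travel when the drift in the denied region can be learned only from the position errors seen on return. The agent is fully actuated, follows a route at bounded speed within a fixed tolerance, and measures its state exactly at a base. The drift is time-invariant and unknown, with known smoothness bounds, and the disturbance is bounded by $\bar d$. Let $\lambda,\mu\ge0$, not both zero, bound the rates of expansion and contraction along the route. One policy, which knows neither rate and needs no excitation assumption, is always safe and reaches depth $(1-o(1))\ln(1/\bar d)/\max\{2\lambda,\mu\}$ as $\bar d\to0$. For affine drifts, on routes that advance in a fixed direction, no deterministic policy that is safe for the whole smoothness class improves this constant. With the drift known, the optimal constant is $1/(2\lambda)$. For such drifts, learning therefore costs no range to leading order exactly when $\mu\le2\lambda$.

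## I. Introduction

Underwater and subterranean vehicles often have position feedback only near a base. They work by making round trips, called *sorties* below, and must return before their dead-reckoning error exceeds a tolerance. The error depends on currents or other drift terms in places where the vehicle never observes its position.

Chen, Bell, Deptula and Dixon [1] treat intermittent feedback as a switched system and derive dwell-time conditions from Lyapunov bounds. Qureshi et al. [2] relax such conditions by estimating unknown parameters with memory regressor extension, and Patil et al. [3] use a learned neural network model for a related purpose. Both methods freeze the model while feedback is absent. Their identification guarantees require excitation during the intervals with feedback, which cannot hold for a parameter that acts only in the denied region.

Such a parameter still affects the position at which the vehicle returns. Motion tomography reconstructs flow fields from errors of this kind [4]. Russo et al. [5] prove convergence of an iterative reconstruction when the initial estimate is close to the true field and the trajectories are nearly straight. Their analysis takes the trajectories as given and includes neither disturbances nor a tracking tolerance. Under a tolerance, the problem is circular: a deep sortie requires a good model, and a good model requires deep sorties.

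This paper determines how far the alternation of traveling and learning can be carried. The policy developed here combines set-membership identification [6] with the rule of trying only experiments already certified safe [7]. It moves inward from the observed boundary, as in layer stripping [8]. The converse uses the standard device of two indistinguishable models; see [9] for other information obstructions to safe adaptation.

The main contribution is the rate $\max\{2\lambda,\mu\}$. Theorem 1 attains it for nonlinear drifts, with a number of sorties polynomial in $1/\bar d$ in fixed dimension. Theorem 2 and Corollary 1 show that it is optimal for affine drifts on advancing routes. The term $2\lambda$ accounts for error growth over a round trip. The term $\mu$ has no counterpart in the dwell-time conditions of [1]–[3]: contraction erases the evidence of a model error before the agent can bring it home.

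## II. Problem Formulation

Consider an agent with dynamics
$$\dot x=F(x)+u+d,\qquad x(0)=0,\tag{1}$$
where $x\in\mathbb R^n$, the input $u$ is locally integrable, and $d$ is any measurable signal with $\|d(t)\|\le\bar d$. The bound $\bar d$ is known.

**Assumption 1.** The drift $F$ belongs to a known set $\mathcal F\subseteq\mathcal F_{\rm all}$. Here $\mathcal F_{\rm all}$ consists of all $C^1$ maps $G:\mathbb R^n\to\mathbb R^n$ such that
$$\|G(0)\|\le M,\qquad \sup_x\|DG(x)\|\le L,\qquad \operatorname{Lip}(DG)\le L',$$
for known constants $M,L,L'>0$.

The set $\mathcal F$ may be a time-invariant version of the parametric family $f+Y\theta$ in [2], or all of $\mathcal F_{\rm all}$.

A $C^1$ route $\gamma:[0,\infty)\to\mathbb R^n$ is given, with $\gamma(0)=0$ and $\|\gamma'\|\le v$. The agent chooses its *depth* $s(t)\ge0$, a 1-Lipschitz function with $s(0)=0$. Depth is thus measured in travel time. The desired trajectory is $x_d(t)=\gamma(s(t))$, and the requirement is
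$$\|x(t)-\gamma(s(t))\|\le\varepsilon\qquad\text{for all }t\ge0.\tag{2}$$
The state is measured exactly when $s(t)=0$ and is not measured otherwise.

A *policy* chooses $u$ and $s$ deterministically from past measurements, with finitely many departures from the base in bounded time. At each departure it fixes $u$ and $s$ until the next return, if there is one. A policy is *safe for* $\mathcal F$ if (2) holds for every drift in $\mathcal F$ and every disturbance. The optimal range at $F$ is
$$R_{\mathcal F}(F)=\sup_{\text{policies safe for }\mathcal F}\ \inf_d\ \sup_{t\ge0}s(t),$$
where $s$ is evaluated with drift $F$. In particular, $R_{\{F\}}(F)$ is the range of an agent that knows its drift.

Let $\Phi_\pm(s,s')$ be the transition matrices of $dw/ds=\pm DF(\gamma(s))w$.

**Assumption 2.** There are $K\ge1$ and $\lambda,\mu\ge0$ such that, for $0\le s'\le s$,
$$\|\Phi_+(s,s')\|,\ \|\Phi_-(s',s)\|\le Ke^{\lambda(s-s')},\qquad \|\Phi_-(s,s')\|\le Ke^{\mu(s-s')}.$$

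Thus $\lambda$ bounds the growth of small errors on the way out and back, and $\mu$ bounds their decay on the way back. Assumption 2 concerns only the true drift, and the agent does not know its constants. It always holds with $K=1$ and $\lambda=\mu=L$.

Let $B(x,r)$ denote a closed ball, and put $\rho=\varepsilon/8$ and $B_s=B(\gamma(s),\rho)$. Choose the unit of time so that
$$L\le 1/100,\qquad v\le\rho,\qquad M\le\rho/2.$$
This leaves $\lambda s$ and $\mu s$ unchanged and shifts $\ln(1/\bar d)$ by a constant. Throughout, $0<\bar d\le\min\{\rho,1\}$.

## III. Overview

Informally, a sortie to depth $r$ amplifies the disturbance to $\bar d e^{2\lambda r}$. A model error at depth $r$ may be attenuated by $e^{-\mu r}$ on the way home, so an error of size $\bar d e^{\mu r}$ can remain hidden. Both quantities must stay below the tolerance.

Two difficulties arise in showing that these conditions suffice. First, a model error of size $\bar d e^{\mu r}$ might itself be amplified on the return, which would give the worse rate $\lambda+\mu$. The analysis avoids this loss by comparing each new sortie with an almost identical one whose return has already been observed.

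Second, the agent does not know where it was when it encountered a given drift. Two sorties that differ only by a pause reveal the drift at the location of the pause. Applying this test along an entire outbound path determines the velocity on that path, and integration then determines the location.

The next section specifies the policy.

## IV. Model Update and Controller Design

The agent maintains the set $\mathcal G$ of all $G\in\mathcal F$ for which some admissible disturbance reproduces every measurement so far under the applied input. This set can only shrink, and it always contains $F$.

### A. GPS-available intervals

To *home* to $z\in B_0$, the agent keeps $s=0$ and applies
$$u=-\varepsilon\,\frac{x-z}{\max\{\|x-z\|,\bar d\}}$$
for two time units. On $B(0,\varepsilon)$ we have $\|F+d\|\le\varepsilon/4$, and on its boundary $x^\top u\le-\frac79\varepsilon^2$. Hence (2) is preserved. While $\|x-z\|\ge\bar d$, this distance decreases at rate at least $3\varepsilon/4$. Homing therefore ends within $\bar d$ of $z$.

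The agent first homes to each point of a finite $\bar d$-net of $B_0$. For $G\in\mathcal G$, the inequality $\|G(x(t))-F(x(t))\|\le2\bar d$ holds almost everywhere during this survey, and hence everywhere by continuity. Every point of $B_0$ is within $2\bar d$ of a visited point, so afterward
$$\|G-F\|\le3\bar d\quad\text{on }B_0,\qquad G\in\mathcal G.\tag{3}$$

### B. GPS-denied intervals

The policy then runs in stages $k=0,1,\dots$. At the start of stage $k$, it homes to $0$, selects any $\hat F_k\in\mathcal G$, and permanently sets
$$\phi(s)=\hat F_k(\gamma(s)),\qquad k\le s<k+1.$$
A *plan* $\pi=(r,h_1,h_2,a,b,c)$ describes the following sortie.

| Phase | Duration | $\dot s$ | Input |
|---|---|---|---|
| Advance | $r$ | $1$ | $\gamma'(s)-\phi(s)$ |
| Sidestep | $h_1$ | $0$ | $a$ |
| Hover | $h_2$ | $0$ | $b$ |
| Rejoin | $1$ | $0$ | $c$ |
| Retreat | $r$ | $-1$ | $-\gamma'(s)-\phi(s)$ |

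A *$G$-trajectory* of a plan is a solution with drift $G$, any admissible disturbance, and any initial state of norm at most $\bar d$. It is *nominal* if it starts at $0$ and has $d=0$. A plan is *certified* if all its $G$-trajectories satisfy (2), for every $G\in\mathcal G$.

With $N=\lceil1/\bar d\rceil$ and $U_k=\lceil(k+1)\varepsilon\rceil$, define
$$\mathcal Q_k=[k,k+1]\times[0,1]^2\times[-U_k,U_k]^{3n},\qquad \mathcal P_k=\mathcal Q_k\cap N^{-1}\mathbb Z^{3n+3}.$$
As long as $\mathcal P_k$ contains a certified plan that has not been flown, the agent homes to $0$, flies one such plan, and updates $\mathcal G$. Stage $k$ ends when no such plan remains.

The next section bounds from below the depth that this procedure reaches.

## V. Analysis of the Learning Policy

**Theorem 1.** *Under Assumption 1, the policy of Section IV is safe for $\mathcal F$. Suppose also that Assumption 2 holds. Fix $0<\nu<1/2$ and define*
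$$\bar R=\frac{(1-2\nu)\ln(1/\bar d)}{\max\{2\lambda,\mu\}+2\nu},\qquad \beta=\max\{\lambda,\mu\}+2\nu,\qquad \eta(s)=\bar d^{\,1-\nu}e^{\beta s}.$$
*There is $\bar d_0>0$, depending only on $n,\varepsilon,L',K,\lambda,\mu,\nu$, such that for $\bar d\le\bar d_0$ and every disturbance, the following hold at the end of stage $\lfloor\bar R\rfloor$.*

1. *A sortie of depth greater than $\bar R$ has been completed.*
2. *Every $G\in\mathcal G$ satisfies $\|G-F\|\le\eta(s)$ on $B_s$ for all $0\le s\le\bar R$.*
3. *At most $\bar d^{-3n-4}$ sorties have been flown.*

Safety follows because homing preserves (2), only certified plans are flown, and $F\in\mathcal G$. The rest of this section proves the three numbered claims.

Below, $C$ denotes constants depending only on the quantities listed in the theorem. Terms written $o(1)$ tend to zero with $\bar d$, uniformly over all stages $k\le\bar R$. Put
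$$\alpha=\lambda+\nu,\qquad \omega=\max\{\lambda,\mu\}+\nu,$$
so that $\alpha\le\omega=\beta-\nu$. The choice of $\bar R$ gives
$$\eta(s)+\bar d e^{2\alpha s}\le C\bar d^{\,\nu}=o(1),\qquad 0\le s\le\bar R+1.\tag{4}$$

Call $G\in\mathcal F$ *$j$-accurate* if $\|G-F\|\le\eta(s)$ on $B_s$ for every $s\in[0,j]$. The induction hypothesis is:

$(H_k)$: For each integer $0\le j\le k$, every member of $\mathcal G$ at the start of stage $j$ is $j$-accurate.

By (3), $(H_0)$ holds for small $\bar d$.

### A. Comparison estimates

**Lemma 1.** *There is $\rho_0\in(0,\rho]$, independent of $\bar d$, with the following property for small $\bar d$. Let $G$ be $j$-accurate, with $j\le\bar R+1$. Let $x(s)$ and $y(s)$ be within $\rho_0$ of $\gamma(s)$ on a subinterval of $[0,j]$, and suppose that $w=x-y$ satisfies*
$$w'=\pm\big(G(x)-G(y)\big)+\xi.$$
*Then*
$$\|w(s)\|\le Ke^{\Lambda|s-s_0|}\|w(s_0)\|+K\left|\int_{s_0}^se^{\Lambda|s-\tau|}\|\xi(\tau)\|\,d\tau\right|.\tag{5}$$
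*Here $\Lambda=\alpha$ in the two forward-time cases: sign $+$ with $s\ge s_0$, and sign $-$ with $s\le s_0$. In the backward-time case, sign $-$ with $s\ge s_0$, the rate is $\Lambda=\omega$.*

*Proof.* Taylor's formula for $G-F$, with a step of length $\sqrt{\eta(s)}\le\rho$, gives
$$\|DG(\gamma(s))-DF(\gamma(s))\|\le(2+L')\sqrt{\eta(s)}.$$
Consequently $G(x)-G(y)=(DF(\gamma(s))+E)w$ with $\|E\|\le L'\rho_0+o(1)$. Taking $\rho_0=\min\{\rho,\nu/(2KL')\}$ makes $\|E\|\le\nu/K$. Variation of constants, Assumption 2 and Grönwall's inequality yield (5). ∎

In every application, one curve is already known to be within $o(1)$ of the route, and the right side of (5) is $o(1)$. A first-exit argument then keeps the other curve within $\rho_0$ of the route. This verification is not repeated.

**Lemma 2.** *If $G\in\mathcal F$ and $\dot x=G(x)+a$ on $[0,1]$, with $a$ constant, then*
$$\|\dot x(t)-\dot x(0)\|\le\|\dot x(0)\|/50.$$
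*For any $x_0,x_1$, exactly one constant input steers $x_0$ to $x_1$ in unit time, and it depends continuously on $(x_0,x_1)$.*

*Proof.* The first claim follows from $\ddot x=DG(x)\dot x$ and $e^L-1\le1/50$. For the second, start the solution at $x_0$. The map $a\mapsto x_1-x_0-\int_0^1G(x(t))\,dt$ is a contraction with constant at most $Le^L$, and it is continuous in $(x_0,x_1)$. ∎

### B. Reference plans

From now on, let $k\le\bar R$ and assume $(H_k)$. Since $\gamma([j,j+1])\subset B_j$, we have $\|\phi(s)-F(\gamma(s))\|\le\eta(s)$ for $s<k+1$. Define $p$ and $q$ by
$$p'=F(p)+\gamma'-\phi,\qquad q'=-F(q)+\gamma'+\phi,\qquad p(0)=q(0)=0.$$
Thus $p$ is the undisturbed advance that starts at the origin, and $q$ is the undisturbed retreat that ends there. Lemma 1 and $\beta>\omega\ge\alpha$ give
$$\|p(s)-\gamma(s)\|+\|q(s)-\gamma(s)\|\le C\eta(s),\qquad s\le k+1.\tag{6}$$

For each
$$(r,h_1,h_2,\sigma)\in Z_k:=[k,k+1]\times[0,1]^2\times B(0,2\rho),$$
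define a *reference plan* as follows. Set $a=\sigma-F(p(r))$. Let $z$ be the point reached from $p(r)$ after time $h_1$ under $\dot x=F(x)+a$. Set $b=-F(z)$, and let $c$ steer $z$ to $q(r)$ in unit time under $F$. These plans depend on $F$ and are used only in the analysis.

The nominal $F$-trajectory of a reference plan follows $p$, moves to $z$, rests there, moves to $q(r)$, and follows $q$ home. Lemma 2 and (6) give three facts.

- The speed during the sidestep is at most $2.04\rho$, and during the rejoin it is at most $2.13\rho+o(1)$. The trajectory therefore stays within $2.2\rho$ of $\gamma(s(t))$.
- The plan depends continuously on its parameters. It belongs to $\mathcal Q_k$, because $\|a\|,\|b\|,\|c\|\le M+L(k+4)\rho+3\rho\le U_k$.
- Every $z\in B_r$ is the hover point for $h_1=1$ and some $\sigma\in B(0,2\rho)$.

Split each sortie in $\mathcal Q_k$ into three parts. The *outbound leg* is the first $k$ time units, and the *inbound leg* is the last $k$. The *tip* lies between them and lasts at most five time units. On the legs, trajectories are parametrized by depth.

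A plan $\pi'\in\mathcal Q_k$ is *close* to $\pi$ if $\|\pi'-\pi\|_\infty\le1/N$. Consider two $G$-trajectories $y,\tilde y$ of plans close to $\pi$, both entering the tip in $B_k$. Their speeds in the tip are at most $C(k+1)$. Their phase durations and constant inputs differ by at most $C\bar d$, and their advance and retreat inputs agree at equal depths. Applying Grönwall's inequality phase by phase gives
$$\|y_{\rm exit}-\tilde y_{\rm exit}\|\le C\|y_{\rm entry}-\tilde y_{\rm entry}\|+C(k+1)\bar d.\tag{7}$$
The same bound holds for the distance from any point on the tip of $y$ to the tip of $\tilde y$.

### C. Certification of new sorties

**Lemma 3.** *Let $\pi$ be a reference plan of stage $k$, and suppose that a plan close to $\pi$ has been flown by the end of that stage. At that time, every plan close to $\pi$ is certified. Moreover, for $G\in\mathcal G$, every $G$-trajectory $y$ of such a plan satisfies, on the inbound leg,*
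$$\|y(s)-q(s)\|\le C\min\{s,1\}\,\eta(s)+C\bar d e^{\alpha(2k-s)}.\tag{8}$$
*For $k=0$, certification holds even if no plan has been flown.*

*Proof.* All trajectories in this proof belong to plans close to $\pi$. Every $G\in\mathcal G$, including $F$, is $k$-accurate.

*1) Outbound leg.* Apply Lemma 1 to $y-p$, with $\xi=(G-F)(p)+d$. Since $\|\xi(s)\|\le2\eta(s)$, we obtain $\|y(s)-p(s)\|\le C\eta(s)$. By (4) and (6), $y$ is within $o(1)$ of the route.

*2) Tip.* Let $\tilde x$ be the nominal $F$-trajectory of the same plan as $y$. The tip of the reference trajectory lies within $3.2\rho$ of $\gamma(k)$. By the statement following (7), the tip of $\tilde x$ lies within $4\rho$ of $\gamma(k)$. Hence $\|(G-F)(\tilde x)\|\le\eta(k)+8L\rho$ there, and
$$\|y-\tilde x\|\le e^{5L}\big(40L\rho+o(1)\big)<\rho.$$
It follows that $\|y-\gamma(s(t))\|\le6\rho<\varepsilon$ throughout the tip. This proves the claim for $k=0$.

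*3) Two trajectories of the same field.* By Lemma 1, any two $G$-trajectories $y,\tilde y$ enter the tip within $C\bar d e^{\alpha k}$ of each other. By (7) and $k+1\le Ce^{\alpha k}$, the same is true when they leave it. If one of them stays within $o(1)$ of the route on the inbound leg, Lemma 1 therefore gives
$$\|y(s)-\tilde y(s)\|\le C\bar d e^{\alpha(2k-s)},\qquad 0\le s\le k.\tag{9}$$

*4) Inbound leg.* Let $x$ be the true trajectory of the flown sortie. Apply (9) with the field $F$ to $x$ and the reference trajectory. This gives
$$\|x(s)-q(s)\|\le C\bar d e^{\alpha(2k-s)}.\tag{10}$$
Since $G\in\mathcal G$, the flown plan has a $G$-trajectory $\bar y$ with the same initial and final states as $x$. On the inbound leg, $w=\bar y-x$ satisfies
$$w(0)=0,\qquad w'=-\big(G(\bar y)-G(x)\big)+\xi,\qquad \|\xi(s)\|\le\eta(s)+2\bar d\le3\eta(s).$$
The backward-time case of Lemma 1 yields
$$\|\bar y(s)-x(s)\|\le3K\eta(s)\,\frac{1-e^{-\nu s}}{\nu}\le C\min\{s,1\}\,\eta(s).\tag{11}$$
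Thus $\bar y$ is within $o(1)$ of the route, and (9) applies to $y$ and $\bar y$. Adding (9), (10) and (11) proves (8). By (4) and (6), the inbound leg satisfies (2). ∎

**Lemma 4.** *By the end of stage $k$, every plan in $\mathcal P_k$ that is close to a reference plan of stage $k$ has been flown.*

*Proof.* Let $J\subseteq Z_k$ consist of the parameters whose reference plan is close to some flown member of $\mathcal P_k$. Since $\mathcal P_k$ is finite, $J$ is closed.

For a parameter in $J$, Lemma 3 certifies every close plan. By the stopping rule, all close plans in $\mathcal P_k$ have been flown. One of them, obtained by rounding coordinates, is within $1/(2N)$ of the reference plan. By continuity, $J$ is also relatively open.

For $k=0$, the last claim of Lemma 3 shows that $J$ is nonempty. For $k\ge1$, a reference plan with $r=k$ is also a reference plan of stage $k-1$. Its rounding lies in $\mathcal P_{k-1}\cap\mathcal P_k$ and has been flown, by induction. So $J$ is again nonempty. Since $Z_k$ is connected, $J=Z_k$, and the preceding paragraph gives the claim. ∎

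### D. Identification of the next layer

For a reference plan with hover point $z$, let $z_G$ denote the state of its nominal $G$-trajectory at the end of the sidestep.

**Lemma 5.** *At the end of stage $k$, every $G\in\mathcal G$ and every reference plan of that stage satisfy*
$$\|G(z_G)-F(z)\|\le c_\beta\,\eta(r),\qquad c_\beta=\frac{\beta}{2\beta+1}.\tag{12}$$

*Proof.* Keep $r,h_1,\sigma$ fixed. Let $y_0$ and $y_1$ be the nominal $G$-trajectories of the reference plans with $h_2=0$ and $h_2=1$. By Lemma 4, the bound (8) applies to both.

Let $\ell>0$ be a constant to be chosen, and put $s_*=\max\{k-\ell,0\}$. On the inbound leg,
$$\|y_1(s_*)-y_0(s_*)\|\le Ce^{-\beta\ell}\eta(k)+C\bar d e^{\alpha(k+\ell)}.$$
This includes the case $s_*=0$, because the first term of (8) then vanishes.

Both trajectories have drift $G$ and no disturbance. Apply the backward-time case of Lemma 1 from $s_*$ to $k$, with $\xi=0$. Since $\omega-\beta=-\nu$ and $\bar d e^{\alpha k}\le\bar d^{\,\nu}\eta(k)$,
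$$\|y_1(k)-y_0(k)\|\le C\big(e^{-\nu\ell}+e^{(\alpha+\omega)\ell}\bar d^{\,\nu}\big)\eta(k),\tag{13}$$
where $C$ does not depend on $\ell$.

From the start of the rejoin to the end of the tip, both trajectories receive the same input for at most two time units. Their separation at the start of the rejoin is therefore at most $e^{2L}$ times the right side of (13).

At that point, $y_0$ is at $z_G$, while $y_1$ has moved from $z_G$ for unit time under $\dot y=G(y)-F(z)$. By Lemma 2, their separation is at least $\frac{49}{50}\|G(z_G)-F(z)\|$. Choosing first $\ell$ large and then $\bar d$ small proves (12). Neither choice depends on $k$. ∎

*Completion of the proof of Theorem 1.* Take $G\in\mathcal G$ at the end of stage $k$, together with $r\in[k,k+1]$ and $z\in B_r$. Choose a reference plan of depth $r$ with $h_1=1$ and hover point $z$. Let $x(t)$ and $y(t)$ be its nominal $F$- and $G$-trajectories for $0\le t\le r+1$.

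At each time $t$, the pair $(x(t),y(t))$ is the pair $(z,z_G)$ of some reference plan of a stage $j\le k$. For $t\le r$, use depth $t$ and $h_1=0$. For $t>r$, use depth $r$, the same $\sigma$, and $h_1=t-r$. Since $\mathcal G$ only shrinks, Lemma 5 applies to all these plans. The two trajectories have the same input, so for almost every $t$,
$$\|\dot y-\dot x\|=\|G(y)-F(x)\|\le c_\beta\,\eta(\min\{t,r\}).$$
Integration gives $\|z_G-z\|\le c_\beta(1+1/\beta)\eta(r)$. Hence
$$\|G(z)-F(z)\|\le L\|z-z_G\|+\|G(z_G)-F(z)\|\le c_\beta(2+1/\beta)\eta(r)=\eta(r).$$
This proves $(H_{k+1})$, and claim 2 follows by induction.

For $k=\lfloor\bar R\rfloor$, Lemma 4 shows that a plan with $r=k+1$ has been flown, which is claim 1. Finally,
$$\sum_{k\le\bar R}|\mathcal P_k|\le C\bar d^{-3n-3}(\bar R+1)^{3n+1}\le\bar d^{-3n-4}$$
for small $\bar d$, which is claim 3. ∎

The next section shows that both terms of $\max\{2\lambda,\mu\}$ are necessary.

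## VI. Upper Bounds on the Range

Let $W\ne\{0\}$ be a subspace such that $DF(x)W\subseteq W$ for every $x$ within $\varepsilon$ of the route. Say that $F$ *expands on $W$ at rate* $\lambda_0>0$ if there is a positive definite matrix $P$ with
$$w^\top P\,DF(x)\,w\ge\lambda_0\,w^\top Pw$$
for all such $x$ and all $w\in W$. Say that $F$ *contracts on $W$ at rate* $\mu_0>0$ if the left side is instead at most $-\mu_0\,w^\top Pw$. In this section, $C$ is independent of $\bar d$ and of the policy.

**Theorem 2.** *Let $F\in\mathcal F_{\rm all}$.*

*(a) If $F$ expands on some $W$ at rate $\lambda_0$, then every policy that is safe for $\{F\}$ satisfies, under every disturbance,*
$$\sup_t s(t)\le\frac{\ln(1/\bar d)}{2\lambda_0}+C.$$

*(b) Suppose that the route advances, meaning that $g^\top\gamma'\ge v_0>0$ for some unit vector $g$. Suppose also that $\sup\|DF\|<L$, that $\operatorname{Lip}(DF)<L'$, and that $F$ contracts on some $W$ at rate $\mu_0$. For each $\bar d$ there is a field $Y$, with $F+Y\in\mathcal F_{\rm all}$, such that every policy safe for $\{F,F+Y\}$ satisfies*
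$$\sup_t s(t)\le\frac{\ln(1/\bar d)}{\mu_0}+C$$
*when the drift is $F$ and $d=0$.*

*Proof.* Fix a unit vector $w_0\in W$. Scale $P$ so that $|w|_P=(w^\top Pw)^{1/2}$ satisfies $\|w\|\le|w|_P\le c_P\|w\|$. For $x,y\in B(\gamma(s),\varepsilon)$, write $F(y)-F(x)=\bar A(y-x)$, where $\bar A$ is the average of $DF$ on the segment between them. The matrix $\bar A$ preserves $W$ and satisfies the same rate inequality as $DF$.

*1) Expansion.* Consider a denied interval of length $\Delta\in(1,\infty]$. Compare two disturbances on it. The first is zero. The second equals $\bar dw_0$ for one time unit and is zero afterward. The functions $u$ and $s$ are the same in both cases, and both trajectories satisfy (2).

Their difference obeys $\dot\delta=\bar A\delta+d$ and so lies in $W$. After one time unit, $\|\delta\|\ge(2-e^L)\bar d\ge\bar d/2$. From then on, $|\delta|_P$ grows at exponential rate at least $\lambda_0$. Since $\|\delta\|\le2\varepsilon$, we obtain $\Delta\le\lambda_0^{-1}\ln(1/\bar d)+C$. The depth in the interval is at most $\Delta/2$, which proves (a).

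*2) Contraction.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$r=\frac1{\mu_0}\ln\Big(1+\frac{2\mu_0c_P\varepsilon}{\bar d}\Big),\qquad Y(x)=\varepsilon\,\chi\Big(\frac{g^\top(x-\gamma(r))-\varepsilon}{m}\Big)w_0.$$
On $B(\gamma(s),\varepsilon)$, the field $Y$ vanishes if $s\le r$. It equals $\varepsilon w_0$ there if $s\ge r_1:=r+(m+2\varepsilon)/v_0$. By the strict derivative bounds, a sufficiently large $m$, independent of $\bar d$, gives $F+Y\in\mathcal F_{\rm all}$.

Let $x$ be the run with drift $F$ and $d=0$. We construct a run $y$ with drift $F+Y$ that produces the same measurements. While GPS is available, use $d=0$. Since $Y=0$ there, the equality $y=x$ persists.

Suppose the two records agree at a departure. Both plants then receive the same $u$ and $s$ throughout the denied interval. For any disturbance acting on $y$, safety implies that $\delta=y-x$ satisfies
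$$\dot\delta=\bar A\delta+Y(y)+d,\qquad\|\delta\|\le2\varepsilon.$$

First take $d=0$, so that $\delta\in W$. If the depth exceeded $r_1+5$, then $s\ge r_1$ would hold for five consecutive time units. During that time $w_0^\top\dot\delta\ge(1-2L)\varepsilon$, so $w_0^\top\delta$ would increase by more than $4\varepsilon$. This is impossible. Hence $s\le r_1+5$ throughout the interval.

If the interval ends, it remains to make the two return measurements agree. If $s\le r$ throughout, then $d=0$ gives $\delta\equiv0$. Otherwise, use $d=0$ until the last time in the interval at which $s=r$. Then use $d=-\bar d\,\delta/\|\delta\|$ until $\delta$ vanishes, and $d=0$ afterward. On this final stretch $Y(y)=0$, the difference remains in $W$, and
$$\frac{d}{dt}|\delta|_P\le-\mu_0|\delta|_P-\bar d\qquad\text{while }\delta\ne0.$$
Since $|\delta|_P\le2c_P\varepsilon$ at the start of the stretch, $\delta$ reaches zero within time $r$ and stays there. Returning from depth $r$ takes at least time $r$, so the measurements agree.

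Induction over the denied intervals gives $s(t)\le r_1+5$ for all $t$, which proves (b). ∎

**Remark.** Suppose the route advances and the strict derivative bounds hold. Take $r=0$ and any unit $w_0$ in the definition of $Y$. The five-time-unit argument shows that any sortie that is safe for all fields in $\mathcal F_{\rm all}$ agreeing with $F$ on $B(0,\varepsilon)$ has depth bounded independently of $\bar d$. Even a perfect model of the GPS-available region therefore cannot replace the return errors.

**Corollary 1.** *Let the route advance, and let $F(x)=Ax+F_0$ with $\|A\|<L$ and $\|F_0\|\le M$. Put*
$$\lambda=\max\{0,\max\operatorname{Re}\operatorname{spec}A\},\qquad \mu=\max\{0,-\min\operatorname{Re}\operatorname{spec}A\}.$$
*Then, with $1/0=\infty$,*
$$\lim_{\bar d\to0}\frac{R_{\{F\}}(F)}{\ln(1/\bar d)}=\frac1{2\lambda},\qquad \lim_{\bar d\to0}\frac{R_{\mathcal F_{\rm all}}(F)}{\ln(1/\bar d)}=\frac1{\max\{2\lambda,\mu\}}.$$

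*Proof.* For every $\nu>0$, Assumption 2 holds with rates $\lambda+\nu$ and $\mu+\nu$ and some $K$. Theorem 1, with $\nu\to0$, gives the lower bound in the second limit.

An agent that knows $F$ can go to depth $r$ and back with $u=\dot x_d-F(x_d)$, and then keep homing. Its error during the sortie is at most $C\bar d e^{2(\lambda+\nu)r}$. This gives the lower bound in the first limit.

Each eigenvalue $\zeta$ of $A$ has a real invariant line or plane on which $w^\top PAw=(\operatorname{Re}\zeta)\,w^\top Pw$ for a suitable positive definite $P$. Theorem 2 therefore gives both upper bounds. ∎

## VII. Examples

The table lists the limits in Corollary 1 on a straight route. Here $a>0$ is small enough that $\|A\|<L$. The values are analytical, and no simulation is involved.

| $A$ | Drift known | Drift learned |
|---|---|---|
| $\operatorname{diag}(a,-a)$ | $1/(2a)$ | $1/(2a)$ |
| $\operatorname{diag}(a,a,-2a)$ | $1/(2a)$ | $1/(2a)$ |
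| $\operatorname{diag}(a,a,a,-3a)$ | $1/(2a)$ | $1/(3a)$ |
| $-aI$ | $\infty$ | $1/a$ |

In the last row, an agent that knows the drift never needs GPS once $\bar d\le a\varepsilon$. A learning agent has finite range for every $\bar d>0$, and stronger contraction reduces its leading coefficient.

## VIII. Discussion

A sortie of the policy to depth $r$ lasts $2r+O(1)$. When $\lambda$ and $\mu$ are not both zero, Theorem 1 therefore provides GPS-denied dwell-times of at least
$$(1-o(1))\,\frac{\ln(1/\bar d)}{\max\{\lambda,\mu/2\}},$$
spent traveling at full speed apart from a bounded pause. The rates are those of the true drift along the route, which can be much smaller than the prior bound $L$.

In the worst case over $\mathcal F_{\rm all}$, knowing the drift gives no advantage to leading order. Theorem 1 with $K=1$ and $\lambda=\mu=L$ gives the coefficient $1/(2L)$ uniformly over the class. Theorem 2(a) with $F(x)=Lx$ shows that an informed agent cannot guarantee more.

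If $F$ is divergence-free, then $\det\Phi_-=1$, so $\|\Phi_-^{-1}\|\le\|\Phi_-\|^{n-1}$. Assumption 2 then holds with $\mu=(n-1)\lambda$, after enlarging $K$. For steady incompressible flows in two or three dimensions, the policy thus attains the coefficient $1/(2\lambda)$. The third row of the table shows that this can fail in four dimensions.

The results have three main limitations. They are asymptotic in $\bar d$ and assume full actuation, a time-invariant drift and exact measurements at the base. Certification is a worst-case computation over $\mathcal G$, for which no efficient algorithm is claimed, and the bound on the number of sorties has not been optimized. Finally, for a general nonlinear drift, the bounds of Theorems 1 and 2 need not coincide.

## IX. Conclusion

An agent can safely learn the drift in a region where it never measures its state, using only its errors on return. For affine drifts on advancing routes, the optimal range of a policy that must be safe for the whole smoothness class is governed by $\max\{2\lambda,\mu\}$. A single policy attains this rate and gives the corresponding guarantee for nonlinear drifts. The least number of sorties needed, and the exact range when the Jacobian varies along the route, are left open.
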